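# A square-root threshold for decision rules in robust inventory management with cumulative order constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how complex a decision rule must be to remain near-optimal over $T$ periods in the robust inventory problem with interval demands and cumulative order constraints. We show that polynomial rules of degree $o(\sqrt T)$ lose a factor $2-o(1)$ on some instances. The same is true of every basis of size $\exp(o(\sqrt T))$ that is fixed in terms of the normalized demands. These bounds hold whether or not returns are allowed. We then prove a matching result for problems without per-period order bounds and with non-speculative ordering costs. There, polynomial rules of degree $O(\sqrt T/\epsilon^2)$ are robustly feasible and optimal within a factor $1+\epsilon$, uniformly in all data. On this class, the worst-case ratio of degree-$d$ rules tends to $1$ if and only if $d/\sqrt T\to\infty$. If $d/\sqrt T\to0$, it tends to $2$, a ratio that linear rules already guarantee.

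**Keywords** multi-stage robust optimization, decision rules, inventory management, approximate degree.

## 1 Introduction

Adaptive decisions in a multi-stage robust optimization problem are functions of the observed data. A standard way to obtain a finite-dimensional model is to restrict them to the span of a few basis functions (Ben-Tal et al. [2004]). The size of the basis then governs both the computational effort and the loss of optimality.

Vayanos et al. [2012] treat this approximation axiomatically. They admit any family of bases that becomes dense as a complexity parameter $d$ grows and that has polynomial size for fixed $d$. Their examples are algebraic, trigonometric, sigmoidal and Gaussian functions of the normalized uncertain parameters. They prove convergence as $d\to\infty$ for a fixed problem, and they show that constraint sampling scales polynomially in the horizon $T$ for fixed $d$. Their first test case is an inventory problem with cumulative order constraints, which goes back to Ben-Tal et al. [2005]. On a five-stage instance, the optimality gap falls quickly with the degree and vanishes for cubic rules. This raises a question that neither asymptotic result answers: *how fast must the basis grow with $T$ for this gain to persist?*

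Without cumulative constraints, linear rules are optimal for every horizon (Bertsimas et al. [2010]). Iancu et al. [2013] explain this through supermodularity. With cumulative constraints, linear rules can be suboptimal, and Bertsimas et al. [2011] report very good numerical performance of low-degree polynomials. Worst-case guarantees for linear and piecewise linear rules are known in other models, see Bertsimas and Goyal [2012] and Thomä et al. [2022]. We know of no published result that determines the degree needed in the inventory problem, or that bounds its optimality gap from below for general bases.

The contributions of this paper are the following.

1. We show that polynomials of degree $o(\sqrt T)$ can lose a factor $2-o(1)$. The instances have a single cumulative constraint, namely a minimum total purchase. The result holds with or without non-negativity constraints on the orders.

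2. We extend this bound to every basis of size $\exp(o(\sqrt T))$ that is fixed in terms of the normalized demands. This covers the four families above for every fixed $d$.

3. In the absence of per-period order bounds, and for non-speculative ordering costs, we prove that degree $O(\sqrt T/\epsilon^2)$ gives a factor $1+\epsilon$ for all data. This locates the threshold for the degree with no logarithmic loss.

The lower bounds use two ideas from complexity theory. These are the application of Markov's inequality to the OR function (Nisan and Szegedy [1994]) and the trace norm argument for set disjointness (Razborov [2003]). The upper bound uses a polynomial estimator of the cumulative demand. It is modeled on quantum maximum finding, amplitude estimation and summation (Dürr and Høyer [1996], Brassard et al. [2002], van Apeldoorn et al. [2024]), viewed through the polynomial method of Beals et al. [2001]. We need an exactly unbiased estimator, and we construct it directly.

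Section 2 states the problem. Sections 3 and 4 prove the lower and upper bounds, respectively, and Section 5 combines them. Two technical proofs are given in the appendix.

**Notation** We write $y_+:=\max\{y,0\}$ and denote the projection of $y$ onto $[l,u]$ by $\Pi(y;l,u)$. The history of $\boldsymbol z$ up to time $t$ is $\boldsymbol z^t:=(z_1,\dots,z_t)$. The letter $C$ denotes positive absolute constants whose value may change between occurrences. Linear decision rules include a constant term.

## 2 Problem description

### 2.1 Inventory management with cumulative order constraints

In period $t=1,\dots,T$, a retailer orders $x_t(\boldsymbol z^{t-1})$ units and then observes the demand
$$\xi_t=\underline\xi_t+a_tz_t,\qquad \underline\xi_t,\,a_t\ge0,\quad z_t\in[0,1].$$
We call $z_t$ the *normalized demand*. The cumulative order is $S_t:=\sum_{j\le t}x_j$, and the inventory is $I_t:=S_t-\sum_{j\le t}\xi_j$. The unit costs of ordering, holding and backlogging are $c_t,h_t,p_t\ge0$. With $H_t(y):=\max\{h_ty,-p_ty\}$, the problem reads
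$$\inf_{\boldsymbol x}\ \sup_{\boldsymbol z\in[0,1]^T}\ \sum_{t=1}^T\big(c_tx_t+H_t(I_t)\big)\quad\text{s.t.}\quad l_t\le S_t\le u_t\quad\forall\boldsymbol z,\ t. \tag{$\mathcal R$}$$
Here $l_t\le u_t$, and the values $l_t=-\infty$ and $u_t=+\infty$ are allowed. Bounds on the individual orders may be added. Our upper bounds use the following assumptions.

**(A1)** There are no bounds on the individual orders. In particular, returns are allowed.

**(A2)** The ordering costs are non-speculative: $-h_t\le c_t-c_{t+1}\le p_t$ for all $t$, where $c_{T+1}:=0$.

### 2.2 Decision rule approximation

Let $d\ge1$. Problem $\mathcal{RB}_d$ restricts each $x_t$ to be a polynomial of degree at most $d$. As in Vayanos et al. [2012], it also replaces $H_t(I_t)$ in the objective by a polynomial $v_t(\boldsymbol z^t)$ of degree at most $d$, subject to $v_t\ge H_t(I_t)$ for all $\boldsymbol z$. Our upper bounds include this second restriction, while our lower bounds hold even without it.

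**Definition 1 (Worst-case ratio)** *We denote by $\varrho(T,d)$ the smallest number such that $\inf\mathcal{RB}_d\le\varrho(T,d)\inf\mathcal R$ for all $T$-period instances satisfying (A1) and (A2).*

### 2.3 Two reductions

Summation by parts gives $\sum_tc_tx_t=\sum_tc_t\xi_t+\sum_t(c_t-c_{t+1})I_t$. We absorb the last sum into the functions $H_t$. By (A2), the new coefficients $h_t,p_t$ are non-negative. We also drop the non-negative constant $\sum_tc_t\underline\xi_t$, which cannot decrease the ratios to be bounded. Finally, we subtract $\sum_{j\le t}\underline\xi_j$ from $S_t$, $l_t$ and $u_t$. The cost becomes
$$\sum_{t=1}^T\big(c_ta_tz_t+H_t(S_t-D_t)\big),\qquad D_t:=\sum_{j\le t}a_jz_j\in[0,A_t],\qquad A_t:=\sum_{j\le t}a_j .$$
We use this form from now on. In terms of the *buffer* $y_t:=S_t-D_{t-1}$, we have
$$I_t=y_t-a_tz_t,\qquad x_t=\underline\xi_t+y_t-I_{t-1},\qquad I_0=0. \tag{2.1}$$

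Second, it suffices to construct decision rules on the vertices $\{0,1\}^T$. Their multilinear extensions are expectations over independent Bernoulli variables with means $z_t$. This operation preserves non-anticipativity and does not raise the degree. By Jensen's inequality, it also preserves all constraints and cost bounds.

## 3 Complexity analysis

We use the inequalities of A. A. and V. A. Markov (Borwein and Erdélyi [1995]): a univariate polynomial $F$ of degree at most $d$ satisfies
$$\max_{[0,1]}|F^{(k)}|\le\frac{(2d^2)^k}{1\cdot3\cdots(2k-1)}\max_{[0,1]}|F|,\qquad k\ge1. \tag{3.1}$$

### 3.1 Instances with a minimum total purchase

Let $n:=T-1\ge1$, $q\in(0,1)$, $\lambda>0$ and $\mathcal A\subseteq\{1,\dots,n\}$. Set $c_t=0$ and $\underline\xi_t=1$ for all $t$, and choose the remaining data as follows.

| Period | $a_t$ | $h_t$ | $p_t$ |
|---|---|---|---|
| $t\in\mathcal A$ | $1$ | $q$ | $1-q$ |
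| $t\le n,\ t\notin\mathcal A$ | $1/n$ | $0$ | $0$ |
| $t=T$ | $0$ | $1-q$ | $1-q$ |

The only finite cumulative bound is $l_T=\lambda+1-|\mathcal A|/n$. We write $X:=\sum_{t\in\mathcal A}z_t$. The symbol $\mathbb E_q$ denotes expectation under any product distribution on $\{0,1\}^n$ in which $z_t$ has mean $q$ for $t\in\mathcal A$.

The purchase commitment acts as a put option on $X$. The next lemma shows that an unrestricted retailer can hedge this option through the buffers, as in the binomial model of Cox et al. [1979].

**Lemma 1** *The above instance has the following properties.*

*(a) Some feasible policy with non-negative orders has worst-case cost at most*
$$(1-q)\big(q|\mathcal A|+\mathbb E_q(\lambda-X)_++1-|\mathcal A|/n\big).$$

*(b) If a feasible policy has worst-case cost $(1-q)W$, then*
$$|I_T|\le W,\qquad I_T\ge\lambda\ \text{ whenever } X=0,\qquad W\ge q|\mathcal A|+\mathbb E_q|I_T|.$$

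**Proof** For $t\in\mathcal A$, $z\in\{0,1\}$ and $y\in\mathbb R$, we have
$$H_t(y-z)\ge q(1-q)+(z-q)(1-q-y), \tag{3.2}$$
with equality if $y\in[0,1]$.

(a) The martingale $\mathbb E_q[(\lambda-X)_+\mid\boldsymbol z^t]$ yields the identity
$$(\lambda-X)_+=\mathbb E_q(\lambda-X)_+-\sum_{t\in\mathcal A}\Delta_t(\boldsymbol z^{t-1})(z_t-q).$$
Here $\Delta_t\in[0,1]$, because $(\lambda-X)_+$ is non-increasing and 1-Lipschitz in $X$. Choose $y_t=(1-q)(1-\Delta_t)$ for $t\in\mathcal A$, $y_t=0$ for the other $t\le n$, and $y_T=(l_T-D_n)_+$. The orders are non-negative by (2.1).

Period $t\in\mathcal A$ costs $(1-q)(q+\Delta_t(z_t-q))$. Period $T$ costs at most $(1-q)((\lambda-X)_++1-|\mathcal A|/n)$. The martingale terms cancel in the sum.

(b) The first claim holds because all stage costs are non-negative. If $X=0$, then $D_T\le1-|\mathcal A|/n$, which gives the second. The third follows by taking expectations in (3.2), since $y_t$ is independent of $z_t$. □

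Since the policy in (a) never returns goods, all results of this section remain valid when the constraints $x_t\ge0$ are added.

### 3.2 Polynomial decision rules

**Theorem 1 (Lower bound for polynomials)** *Consider the instances of Section 3.1 with $\mathcal A=\{1,\dots,n\}$.*

*(a) For every $d\ge1$ there is such an instance on which each feasible policy of degree at most $d$ has worst-case cost at least*
$$\Big(2-3\big(d^2/(T-1)\big)^{1/3}\Big)\inf\mathcal R .$$

*(b) Let $\lambda=1$ and $q=1/n$. For every $K>0$ there is $\epsilon>0$ such that, for all large $n$, each feasible policy of degree at most $K\sqrt n$ has worst-case cost at least $(1+\epsilon)\inf\mathcal R$.*

**Proof** Let $q=\lambda/n$, and consider a policy of degree at most $d$ with worst-case cost $(1-q)W$. The function $F(u):=\mathbb E_uI_T$ is a polynomial of degree at most $d$. Lemma 1(b) gives $F(0)\ge\lambda$ and $|F|\le W$ on $[0,1]$.

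(a) By Lemma 1(b) and (3.1),
$$W\ge\lambda+F(q)\ge2\lambda-2d^2qW.$$
Lemma 1(a) therefore implies
$$\frac{(1-q)W}{\inf\mathcal R}\ \ge\ \frac{2\lambda}{(1+2d^2q)\big(\lambda+\mathbb E_q(\lambda-X)_+\big)}. \tag{3.3}$$
As $X$ is binomial with mean $\lambda$, we have $\mathbb E_q(\lambda-X)_+=\frac12\mathbb E_q|X-\lambda|\le\sqrt\lambda/2$.

Put $\gamma:=(d^2/n)^{1/3}$. We may assume $\gamma\le1$, as the claim is otherwise trivial. The choice $\lambda=1/(4\gamma^2)$ gives $q=\gamma/(4d^2)<1$. The right-hand side of (3.3) is then at least $2/((1+\gamma/2)(1+\gamma))\ge2-3\gamma$.

(b) Suppose that the cost ratio tends to $1$ along a sequence $n\to\infty$ with $d\le K\sqrt n$. Lemma 1 gives $W\le2$ for large $n$, and
$$\mathbb E_q\big|I_T-\mathbb 1(X=0)\big|=\mathbb E_q|I_T|-(1-q)^n\to0.$$
For $x\in[0,1]$, the product distribution with mean $x/n$ has density at most $(1-1/n)^{-n}\le4$ with respect to the one with mean $1/n$. Hence $F(x/n)\to e^{-x}$ on $[0,1]$.

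By (3.1), the $k$th Taylor coefficient of $x\mapsto F(x/n)$ has modulus at most $2(2K)^{2k}/(2k)!$. Thus $|F(x/n)|\le2\exp(2K\sqrt{|x|})$ on $\mathbb C$. By Vitali's theorem, the convergence extends to $\mathbb C$, so $e^{-x}$ obeys the same bound. This is false for large negative $x$. □

**Example 1 (Cubic rules)** *Take $T=365$, $d=3$ and $\lambda=1$. The right-hand side of (3.3) is at least $2/((1+18/364)(1+e^{-1}))>1.39$. The optimality gap of cubic rules on this instance thus exceeds 39%.*

### 3.3 General basis functions

We now choose $\mathcal A$ at random, so that a fixed basis cannot be adapted to the periods that matter. The proof uses a product-measure form of the argument of Razborov [2003].

**Theorem 2 (Lower bound for arbitrary bases)** *Let $\mathcal V$ be any linear space of real functions on $[0,1]^{T-1}$, of dimension $s\ge1$. There is an instance from Section 3.1 on which each feasible policy whose total order belongs to $\mathcal V$ has worst-case cost at least*
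$$\Big(2-C\big(\log^2(sT)/T\big)^{1/3}\Big)\inf\mathcal R .$$

**Proof** Add the affine functions to $\mathcal V$ and restrict to $\{0,1\}^n$. Let $b_1,\dots,b_{s'}$, where $s'\le s+T$, be a basis of the resulting space that is orthonormal under the uniform distribution. Set
$$L:=\lceil\log_2(s'n^2)\rceil,\qquad\gamma:=(L^2/n)^{1/3},\qquad\lambda:=\gamma^{-2},\qquad q:=3\lambda/n=3\gamma/L^2 .$$
We may assume $\gamma\le1/6$, as the claim is otherwise trivial for large $C$.

Suppose that for every $\mathcal A$ some feasible policy with total order in $\mathcal V$ has cost ratio at most $\varrho\le2$. It suffices to show that $\varrho\ge2-142\gamma$. The final inventory of this policy has the form
$$P(\mathcal A,\boldsymbol z)=\sum_{i=1}^{s'}g_i(\mathcal A)\,b_i(\boldsymbol z),$$
and Lemma 1 gives $|P|\le2(3\lambda+\lambda+1)\le10\lambda$.

Independently for each $t\le n$, include $t$ in $\mathcal A$ with probability $1/3$. Then draw $z_t\in\{0,1\}$ with mean $u$ if $t\in\mathcal A$, and with mean $3/4-u/2$ otherwise. Let $F(u)$ be the expectation of $P$, for $u\in[0,1]$. Lemma 1(b) gives $F(0)\ge\lambda$. When $u=q$, the variable $X$ is binomial with mean $\lambda$. Averaging both parts of Lemma 1 over $\mathcal A$ thus yields
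$$\varrho\,(\lambda+\sqrt\lambda/2+1)\ge\lambda+F(q). \tag{3.4}$$

We next show that $F$ is close to a polynomial of degree $L$. Define $\chi_t:=2z_t-1$. Let $\phi_t:=\sqrt2$ if $t\in\mathcal A$, and $\phi_t:=-1/\sqrt2$ otherwise. For every $u$, the marginal distribution of $\boldsymbol z$ is uniform. The joint density of $(\mathcal A,\boldsymbol z)$ with respect to the product of the marginals is
$$\prod_{t=1}^n\Big(1+\frac{2u-1}{\sqrt2}\,\phi_t\chi_t\Big).$$
The products $\prod_{t\in J}\phi_t$ and $\prod_{t\in J}\chi_t$, for $J\subseteq\{1,\dots,n\}$, form orthonormal bases for the two marginals. Denoting the corresponding coefficients by hats, we obtain
$$F(u)=\sum_J\Big(\frac{2u-1}{\sqrt2}\Big)^{|J|}\sum_i\hat g_i(J)\,\hat b_i(J).$$
Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_J\sum_i|\hat g_i(J)\hat b_i(J)|\le\sum_i\|g_i\|_2\le\sqrt{s'}\Big(\sum_i\|g_i\|_2^2\Big)^{1/2}\le10\lambda\sqrt{s'} .$$
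The terms with $|J|>L$ therefore contribute at most $10\lambda\sqrt{s'}\,2^{-L/2}\le10\lambda/n$. The remaining polynomial is bounded by $20\lambda$ on $[0,1]$. By (3.1),
$$F(q)\ge F(0)-20\lambda/n-40L^2q\lambda\ge\lambda(1-140\gamma).$$
Substituting into (3.4) gives $\varrho\,(1+\gamma)\ge2-140\gamma$, and hence $\varrho\ge2-142\gamma$. □

If each order uses at most $s_0$ prescribed basis functions, Theorem 2 applies with $s\le Ts_0$. Every family of size $\exp(o(\sqrt T))$ thus loses a factor $2-o(1)$.

## 4 Convergence analysis

Assumptions (A1) and (A2) hold throughout this section, whose main result is Theorem 3. We use the quantities
$$e_t^-:=(l_t)_+,\qquad e_t^+:=(A_t-u_t)_+,\qquad r_t:=h_te_t^-+p_te_t^+,\qquad w_t:=\frac{a_th_tp_t}{h_t+p_t}.$$
Fractions with denominator $h_t+p_t=0$ are read as zero.

**Lemma 2** *We have $\sum_tw_t\le\inf\mathcal R$. Moreover, for every $\boldsymbol z$,*
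$$\sum_t\big(c_ta_tz_t+h_t(l_t-D_t)_++p_t(D_t-u_t)_+\big)\le\inf\mathcal R.$$
*In particular, $\sum_t(c_ta_t+r_t)\le2\inf\mathcal R$.*

**Proof** Draw the $z_t\in\{0,1\}$ independently with means $h_t/(h_t+p_t)$. Then $\mathbb EH_t(y-a_tz_t)\ge w_t$ for every $y$, which proves the first claim. The second follows from $l_t\le S_t\le u_t$. Applying it at $\boldsymbol z=\boldsymbol 0$ and at $\boldsymbol z=\boldsymbol 1$ gives the third. □

### 4.1 Linear decision rules

We first check that the factor $2$ in Section 3 cannot be increased on this class. The proof applies the interpolation technique of Iancu et al. [2013].

**Lemma 3** *We have $\inf\mathcal{RB}_1\le2\inf\mathcal R$.*

**Proof** The policy $S_t:=\Pi(D_{t-1}+a_tp_t/(h_t+p_t);l_t,u_t)$ satisfies
$$H_t(S_t-D_t)\le w_t+h_t(l_t-D_t)_++p_t(D_t-u_t)_+ .$$
By Lemma 2, its cost is at most $2\inf\mathcal R$.

A permutation $\pi$ defines a chain of $T+1$ vertices from $\boldsymbol 0$ to $\boldsymbol 1$. Let $S_t^\pi$ be the affine interpolant of $S_t$ on this chain. Its coefficient of $z_j$ lies in $[0,a_j]$ for $j<t$ and vanishes for $j\ge t$. Thus $S_t^\pi$ is non-anticipative, and it takes values in $[S_t(\boldsymbol 0),S_t(\boldsymbol 1)]\subseteq[l_t,u_t]$.

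All slopes of $S_t^\pi-D_t$ are non-positive, so the convex function $H_t(S_t^\pi-D_t)$ is supermodular. It is therefore dominated by its affine interpolant $v_t^\pi$ on the chain. At a vertex, this follows by switching on its coordinates in the order $\pi$ and comparing increments. Elsewhere it follows by convexity.

We have obtained a feasible solution of $\mathcal{RB}_1$ whose affine total cost is at most $2\inf\mathcal R$ on the convex hull of the chain. These hulls cover the cube. By the minimax theorem, some convex combination of the solutions satisfies the bound on the whole cube. □

### 4.2 Sensitivity of the optimal policy

Under (A1), the cumulative demand is a sufficient state. The optimal costs-to-go are convex and satisfy $U_T=0$, $U_0(0)=\inf\mathcal R$ and
$$U_{t-1}(D)=\min_{l_t-D\le y\le u_t-D}\ \max_{z\in\{0,1\}}\big\{c_ta_tz+H_t(y-a_tz)+U_t(D+a_tz)\big\}. \tag{4.1}$$
The maximum is convex in $y$, non-increasing for $y\le0$ and non-decreasing for $y\ge a_t$. Balancing its two terms gives the unconstrained minimizer
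$$\psi_t(D):=\Pi\Big(\frac{(p_t+c_t)a_t+U_t(D+a_t)-U_t(D)}{h_t+p_t};\,0,\,a_t\Big). \tag{4.2}$$
An optimal buffer is thus $\Pi(\psi_t(D);l_t-D,u_t-D)$. When the bounds vary, we write $U_t(D;\boldsymbol l,\boldsymbol u)$ and $\psi_t(D;\boldsymbol l,\boldsymbol u)$.

**Lemma 4** *For $s>t$, let $\alpha_s:=(l_s-D)_+$ and $\beta_s:=(D+A_s-A_t-u_s)_+$. Define $\alpha'_s,\beta'_s$ likewise from $(D',\boldsymbol l',\boldsymbol u')$. Then*
$$U_t(D';\boldsymbol l',\boldsymbol u')-U_t(D;\boldsymbol l,\boldsymbol u)\le\sum_{s>t}\big(h_s(\alpha'_s-\alpha_s)_++p_s(\beta'_s-\beta_s)_+\big).$$

**Proof** Take an optimal continuation for the unprimed problem, and project each $\sigma_s:=S_s-D$ onto $[l'_s-D',u'_s-D']$. This gives a feasible continuation for the primed problem.

The demand $B$ accumulated in periods $t+1,\dots,s$ lies in $[0,A_s-A_t]$. The function $\sigma\mapsto H_s(\sigma-B)$ has slopes in $[-p_s,h_s]$. It is non-increasing for $\sigma\le0$ and non-decreasing for $\sigma\ge A_s-A_t$. An upward projection therefore costs at most $h_s(\alpha'_s-\alpha_s)_+$, and a downward projection at most $p_s(\beta'_s-\beta_s)_+$. □

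In particular, $\psi_t(D;\boldsymbol l,\boldsymbol u)$ is invariant under a common translation of $D$, $\boldsymbol l$ and $\boldsymbol u$. It is also unchanged if we remove a bound that satisfies
$$l_s\le D\qquad\text{or}\qquad u_s\ge D+A_s-A_{t-1},\quad\text{respectively}. \tag{4.3}$$

**Lemma 5** *The value $\psi_t(D;\boldsymbol l,\boldsymbol u)$ is non-increasing in $(\boldsymbol l,\boldsymbol u)$.*

**Proof** See Appendix A. □

### 4.3 Convergence of the polynomial approximation

We will evaluate a policy at a random estimate of the cumulative demand and then take expectations. The next lemma provides the estimate.

**Lemma 6** *Let $a_1,\dots,a_n\ge0$, $A=\sum_ja_j$, $D=\sum_ja_jz_j$ and $\delta\in(0,1]$. There is a family of random variables $Y\in[0,A]$, indexed by $\boldsymbol z\in\{0,1\}^n$, with the following properties.*

*(a) For every bounded Borel function $g$, the map $\boldsymbol z\mapsto\mathbb Eg(Y)$ is a polynomial of degree at most $C\sqrt n/\delta$.*

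*(b) $\mathbb EY=D$ and $\mathbb E|Y-D|\le C\delta\min\{D,A-D\}$.*

*(c) If $e>0$ and $Z:=\sum_j\min\{a_j,e\}z_j\ge12e$, then $\mathbb P(Y<e)\le C\delta(e/Z)^2$. The same holds with $Y$ replaced by $A-Y$ and $z_j$ by $1-z_j$.*

**Proof** See Appendix B. □

**Theorem 3 (Uniform convergence)** *Under (A1) and (A2), for every $\epsilon\in(0,1]$ and $d\ge C\sqrt T/\epsilon^2$,*
$$\inf\mathcal{RB}_d\le(1+\epsilon)\inf\mathcal R .$$

**Proof** It suffices to obtain the factor $1+C\epsilon$. The idea is to average over a family of relaxed problems, chosen so that a small error in the state amounts to a small shift within the family. Large errors are bounded separately.

*Step 1: The decision rules.* For $\theta\in[0,3\epsilon]$, define
$$l_t^\theta:=l_t-(4\epsilon-\theta)e_t^-,\qquad u_t^\theta:=u_t+(\epsilon+\theta)e_t^+,\qquad\psi_t^\theta:=\psi_t(\,\cdot\,;\boldsymbol l^\theta,\boldsymbol u^\theta).$$
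The problem with these bounds is a relaxation of $\mathcal R$. By Lemma 5, $\psi_t^\theta$ is non-increasing in $\theta$.

Let $Y_t$ be the estimate of $D_{t-1}$ from Lemma 6 with $\delta=\epsilon^2$. Draw $\theta$ independently and uniformly from $[\epsilon,2\epsilon]$. On the vertices, set
$$\tilde S_t:=\Pi\big(Y_t+\psi_t^\theta(Y_t);l_t,u_t\big),\qquad\tilde v_t:=H_t(\tilde S_t-Y_t-a_tz_t),\qquad S_t:=\mathbb E\tilde S_t,\qquad v_t:=\mathbb E\tilde v_t .$$
By Lemma 6(a), $S_t$ and $v_t$ are polynomials of degree at most $C\sqrt T/\epsilon^2$ in $\boldsymbol z^{t-1}$ and $\boldsymbol z^t$, respectively. Clearly $l_t\le S_t\le u_t$. Since $\mathbb EY_t=D_{t-1}$, Jensen's inequality gives $v_t\ge H_t(S_t-D_t)$. The rules are therefore feasible.

It remains to bound their cost at a fixed vertex $\boldsymbol z$. When $t$ is fixed, we abbreviate $D=D_{t-1}$, $A=A_{t-1}$ and $Y=Y_t$. Define
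$$\eta_t:=\frac{2|Y-D|}{\min\{D,A-D\}},$$
with $\eta_t=0$ if $Y=D$. Lemma 6(b) gives $\mathbb E\eta_t\le C\epsilon^2$, and hence $\mathbb P(\eta_t>\epsilon)\le C\epsilon$.

*Step 2: Small errors as shifts of $\theta$.* Suppose that $\eta:=\eta_t\le\epsilon$. Then $|Y-D|\le\eta\min\{D,Y,A-D,A-Y\}$. For every $s\ge t$, both of the following alternatives thus hold:
$$\begin{aligned}|Y-D|&\le\eta e_s^-&&\text{or}& e_s^-&<\min\{D,Y\},\\ |Y-D|&\le\eta e_s^+&&\text{or}& e_s^+&<\min\{A-D,A-Y\}.\end{aligned} \tag{4.4}$$
By translation invariance, $\psi_t^\theta(Y)=\psi_t(D;\boldsymbol l^\theta+D-Y,\boldsymbol u^\theta+D-Y)$. In the left-hand cases of (4.4), the translated bound lies between the corresponding bounds with parameters $\theta-\eta$ and $\theta+\eta$. In the right-hand cases, all three bounds satisfy (4.3) and can be removed. Lemma 5 now gives
$$\psi_t^{\theta+\eta}(D)\le\psi_t^\theta(Y)\le\psi_t^{\theta-\eta}(D). \tag{4.5}$$

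*Step 3: The cost of small errors.* For $y\in[0,a_t]$ and any $l\le u$, we have
$$\Pi(y;l-D,u-D)=y+(\alpha-y)_+-(y-a_t+\beta)_+, \tag{4.6}$$
where $\alpha=(l-D)_+$ and $\beta=(D+a_t-u)_+$. Increasing $\alpha$ raises the stage cost of this buffer at rate at most $h_t$. Increasing $\beta$ raises it at rate at most $p_t$.

Define, for $y\in[0,a_t]$ and $\theta\in[0,3\epsilon]$,
$$g_t(y):=H_t\big(\Pi(y;\,l_t-\epsilon e_t^--D,\,u_t+\epsilon e_t^+-D)-a_tz_t\big),\qquad\Gamma_t(\theta):=g_t(\psi_t^\theta(D)).$$
The projection in $g_t$ is either constant or takes values in $[0,a_t]$. As $z_t\in\{0,1\}$, it follows that $g_t$, and hence $\Gamma_t$, is non-negative and monotone.

The bounds in $g_t$ tighten $l_t^\theta$ and $u_t^\theta$ by at most $3\epsilon e_t^-$ and $3\epsilon e_t^+$, respectively. By (4.6), $\Gamma_t(\theta)$ exceeds the stage inventory cost of the optimal policy for the relaxed problem by at most $3\epsilon r_t$. Lemma 2 gives
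$$\sum_t\big(c_ta_tz_t+\Gamma_t(\theta)\big)\le(1+6\epsilon)\inf\mathcal R\qquad\forall\theta\in[0,3\epsilon]. \tag{4.7}$$

If $\eta_t\le\epsilon$, then (4.4) with $s=t$ implies
$$\begin{aligned}0&\le(l_t-Y)_+-(l_t-\epsilon e_t^--D)_+\le2\epsilon e_t^-,\\ 0&\le(Y+a_t-u_t)_+-(D+a_t-u_t-\epsilon e_t^+)_+\le2\epsilon e_t^+.\end{aligned}$$
By (4.6) and (4.5),
$$\tilde v_t\le g_t(\psi_t^\theta(Y))+2\epsilon r_t\le\Gamma_t(\theta\pm\eta_t)+2\epsilon r_t,$$
where the sign depends only on $z_t$. Shifting the interval $[\epsilon,2\epsilon]$ by $\eta_t$ raises the average of $\Gamma_t$ by at most $(\eta_t/\epsilon)\max\Gamma_t$. By monotonicity, $\max\Gamma_t\le\Gamma_t(0)+\Gamma_t(3\epsilon)$. Hence
$$\mathbb E[\tilde v_t\mathbb 1(\eta_t\le\epsilon)]\le\mathbb E\Gamma_t(\theta)+C\epsilon\big(\Gamma_t(0)+\Gamma_t(3\epsilon)\big)+2\epsilon r_t.$$
Summing over $t$ and using (4.7), we find
$$\sum_t\big(c_ta_tz_t+\mathbb E[\tilde v_t\mathbb 1(\eta_t\le\epsilon)]\big)\le(1+C\epsilon)\inf\mathcal R. \tag{4.8}$$

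*Step 4: The cost of large errors.* Since $Y\in[0,A]$, identity (4.6) gives $\tilde v_t\le H_t(\psi_t^\theta(Y)-a_tz_t)+r_t$. Let $\Delta:=U_t(Y+a_t)-U_t(Y)$, computed with the relaxed bounds. By (4.2),
$$p_t\big(a_t-\psi_t^\theta(Y)\big)\le w_t+(-\Delta)_+,\qquad h_t\psi_t^\theta(Y)\le w_t+c_ta_t+\Delta_+ .$$
We bound $\pm\Delta$ by Lemma 4, using $\boldsymbol l^\theta\le\boldsymbol l$ and $\boldsymbol u^\theta\ge\boldsymbol u$. This yields
$$\begin{aligned}\tilde v_t\le{}&w_t+c_ta_t+r_t+z_t\sum_{s>t}h_s\min\{a_t,e_s^-\}\,\mathbb 1(Y_t<e_s^-)\\&+(1-z_t)\sum_{s>t}p_s\min\{a_t,e_s^+\}\,\mathbb 1(A_{t-1}-Y_t<e_s^+).\end{aligned} \tag{4.9}$$

Fix $e>0$ and put $Z_t:=\sum_{j\le t}\min\{a_j,e\}z_j$. Lemma 6(c) and the bound $\mathbb P(\eta_t>\epsilon)\le C\epsilon$ together imply
$$\mathbb P(\eta_t>\epsilon,\,Y_t<e)\le C\epsilon\,(1+Z_{t-1}/e)^{-2}.$$
As the increments of $Z_t$ are at most $e$,
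$$\sum_tz_t\min\{a_t,e\}\,\mathbb P(\eta_t>\epsilon,\,Y_t<e)\le C\epsilon\int_0^\infty\frac{\mathrm dZ}{(1+Z/e)^2}=C\epsilon e .$$
We apply this with $e=e_s^-$ for each $s$, and we use the symmetric estimate for $e_s^+$. Then (4.9) and Lemma 2 give
$$\sum_t\mathbb E[\tilde v_t\mathbb 1(\eta_t>\epsilon)]\le C\epsilon\sum_t(w_t+c_ta_t+r_t)\le C\epsilon\inf\mathcal R .$$
Adding (4.8) completes the proof. □

## 5 The threshold

Theorems 1 and 3 and Lemma 3 combine to give the following statement.

**Corollary 1 (Square-root threshold)** *For $T\ge2$ and $d\ge1$, the worst-case ratio over instances satisfying (A1) and (A2) obeys*
$$2-3\Big(\frac{d^2}{T-1}\Big)^{1/3}\le\varrho(T,d)\le\min\Big\{2,\ 1+C\Big(\frac T{d^2}\Big)^{1/4}\Big\}.$$
*Let $T\to\infty$ and $d=d(T)$. Then $\varrho(T,d)\to2$ if $d/\sqrt T\to0$. Moreover, $\varrho(T,d)\to1$ if and only if $d/\sqrt T\to\infty$.*

For any fixed target ratio in $(1,2)$, the required degree is thus of exact order $\sqrt T$. By Theorems 2 and 3, the smallest basis in the normalized demands that guarantees this ratio on the same class has size between $\exp(\Omega(\sqrt T))$ and $\exp(O(\sqrt T\log T))$.

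**Remark 1 (Non-negative orders)** *Suppose that (A2) holds, that $l_T$ is the only finite cumulative bound, and that $\underline\xi_t\ge a_{t-1}$ for $t\ge2$. The rules of Section 4 then satisfy $y_t\in[0,a_t]$ for $t<T$ and $y_T\ge0$. By (2.1), they never return goods. This class contains the instances of Theorem 1, so Corollary 1 also holds for it under the constraints $x_t\ge0$. We have not proved Theorem 3 for general per-period bounds.*

**Remark 2 (Scope of the lower bounds)** *In the instances used for Theorems 1 and 2, the ratio of backlogging to holding costs grows with $T$. Theorem 2 does not cover bases chosen after seeing the demand ranges, such as functions of $D_t$. All bounds concern robustly feasible rules, and we make no claim about scenario problems with finitely many samples.*

## Appendix

### A Proof of Lemma 5

We use a standard lattice argument (Topkis [1998]). Let $(\boldsymbol l,\boldsymbol u)\le(\boldsymbol l',\boldsymbol u')$, and denote the corresponding costs-to-go by $U_t$ and $U'_t$. By (4.2), it suffices to show that $U_t-U'_t$ is non-decreasing. This is trivial for $t=T$, and we proceed by backward induction.

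For $\omega\in[0,1]$, let $G_\omega(y):=(1-\omega)H_t(y)+\omega H_t(y-a_t)$. By the minimax theorem, (4.1) becomes $U_{t-1}(D)=\max_\omega\Phi(\omega,D)$, where
$$\begin{aligned}\Phi(\omega,D)&:=Q(\omega,D)+\omega c_ta_t+(1-\omega)U_t(D)+\omega U_t(D+a_t),\\ Q(\omega,D)&:=\min_{l_t-D\le y\le u_t-D}G_\omega(y).\end{aligned}$$
Define $Q'$ and $\Phi'$ likewise. The right derivative $\dot G_\omega(y)$ is non-decreasing in $y$ and non-increasing in $\omega$. By convexity,
$$Q(\omega,D)=\min_{\mathbb R}G_\omega+\int_{-\infty}^{l_t}\big(\dot G_\omega(\sigma-D)\big)_+\mathrm d\sigma+\int_{u_t}^{\infty}\big(-\dot G_\omega(\sigma-D)\big)_+\mathrm d\sigma .$$
The derivative of $Q$ in $D$ equals $-(\dot G_\omega(l_t-D))_++(-\dot G_\omega(u_t-D))_+$ almost everywhere, with the terms for infinite bounds omitted. This is non-decreasing in $\omega$. Since $U_t$ is convex, $\Phi$ is supermodular, and the same holds for $\Phi'$. Furthermore,
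$$Q-Q'=-\int_{l_t}^{l'_t}\big(\dot G_\omega(\sigma-D)\big)_+\mathrm d\sigma+\int_{u_t}^{u'_t}\big(-\dot G_\omega(\sigma-D)\big)_+\mathrm d\sigma$$
is non-decreasing in $\omega$ and in $D$. By the induction hypothesis, so is $\Phi-\Phi'$.

For $D_1\le D_2$ and any $\omega_1,\omega_2$, these two properties imply
$$\Phi(\omega_1,D_1)+\Phi'(\omega_2,D_2)\le\Phi(\max\{\omega_1,\omega_2\},D_2)+\Phi'(\min\{\omega_1,\omega_2\},D_1).$$
Maximizing gives $U_{t-1}(D_1)+U'_{t-1}(D_2)\le U_{t-1}(D_2)+U'_{t-1}(D_1)$, which completes the induction. □

### B Proof of Lemma 6

If $A=0$, take $Y=0$. Otherwise, discard zero weights and relabel so that $a_1\ge\dots\ge a_n>0$. Let $M:=\lceil C_0\sqrt n/\delta\rceil$ for a large absolute constant $C_0$. Consider the Jackson-type kernel
$$J(\varphi):=\Big(\frac{\sin(M\varphi/2)}{M\sin(\varphi/2)}\Big)^8 .$$
It is an even trigonometric polynomial of degree at most $4M$, with $J(0)=1$. We use it to define two independent random variables.

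First, write $J(\varphi)=f(n\sin^2(\varphi/2))$, where $f$ is a polynomial of degree at most $4M$. Then $f(0)=1$ and $0\le f(k)\le\delta^8/k^4$ for $k=1,\dots,n$. Draw $R\in\{0,\dots,n\}$ with probabilities proportional to $f$. It satisfies
$$\mathbb P(R\ge1)\le\mathbb ER^2\le2\delta^8 . \tag{B.1}$$

Second, draw $\Theta\in[-\pi,\pi]$ with density proportional to $J$. We have $J(\varphi)\le\min\{1,(\pi/(M\varphi))^8\}$, and $J(\varphi)\ge(2/\pi)^8$ for $|\varphi|\le\pi/M$. Hence $\mathbb E(M\Theta)^4\le C$, and $\kappa:=\mathbb E\cos\Theta\ge1-C/M^2\ge1/2$.

*Construction.* Let $j$ be the $(R+1)$th smallest index $i$ with $z_i\ne z_1$. If there is no such index, put $j=n+1$ and $a_j=z_j=0$. We call $\{i:1<i<j\}$ the *head* and $\{i:j<i\le n\}$ the *tail*. The head contains at most $R$ coordinates that differ from $z_1$. Let $B_1,B_2$ be the total weights of the head and the tail, and let $X_1,X_2$ be their contributions to $D$.

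Given $j$, let $\hat X_1$ be $B_1/2$ times a binomial variable with two trials and success probability $X_1/B_1$. Write $X_2=B_2(1-\cos\varphi)/2$, and set
$$\hat X_2:=\frac{B_2}2\Big(1-\frac{\cos(\varphi+\Theta)}\kappa\Big),\qquad Y:=a_1z_1+a_jz_j+\hat X_1+\hat X_2 .$$
The estimate for an empty group is zero. Both estimates are conditionally unbiased, so $\mathbb E[Y\mid R]=D$.

Since $B_2\le na_j$, a large $C_0$ ensures $\hat X_2\in[-a_j/2,B_2+a_j/2]$. If $j\le n$, exactly one of $z_1,z_j$ equals $1$, and thus
$$a_j/2\le Y\le A-a_j/2 . \tag{B.2}$$
If $j=n+1$, the tail is empty. In both cases $Y\in[0,A]$.

We also have $\frac12B_2|\sin\varphi|=\sqrt{X_2(B_2-X_2)}$. Taylor's formula therefore gives
$$|\hat X_2-X_2|\le C\Big(\sqrt{\nu\min\{X_2,B_2-X_2\}}+\nu\Big),\qquad\nu:=\delta^2a_j(1+M^2\Theta^2). \tag{B.3}$$

*Proof of (a).* Put $b_i:=(z_i-z_1)^2$. For $i\le n$,
$$\mathbb P(j=i)=b_i\,f\Big(\sum_{k<i}b_k\Big)\Big/\sum_{k=0}^nf(k).$$
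These probabilities, and hence also $\mathbb P(j=n+1)$, are polynomials of degree $O(M)$.

Extend $g$ by zero outside $[0,A]$, and fix $j$. The probabilities of the three values of $\hat X_1$ are quadratic in $X_1$. The expectation of any bounded function of $\hat X_2$ is an even trigonometric polynomial in $\varphi$ of degree at most $4M$, because it is a convolution with $J$. It is therefore a polynomial of that degree in $X_2$. The dependence on $z_1$ and $z_j$ adds at most two to the degree. Summing over the values of $j$ proves (a).

*Proof of (b).* Let $m:=\min\{D,A-D\}$. If $R=0$, all head coordinates are equal, so $\hat X_1=X_1$. Moreover, $a_j\le m$ and $\min\{X_2,B_2-X_2\}\le m$. Thus (B.3) gives $\mathbb E[|Y-D|\mid R=0]\le C\delta m$.

Any random variable in $[0,A]$ with mean $D$ has mean absolute deviation at most $2m$. By (B.1), the event $R\ge1$ therefore contributes at most $4\delta^8m$.

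*Proof of (c).* Condition on $R$. The indices $1$ and $j$ together contribute at most $e$ to $Z$. Hence the tail or the head contributes at least $Z/3\ge4e$. We distinguish three cases.

1. *The tail contributes at least $Z/3$.* Then $X_2\ge Z/3$. The event $Y<e$ requires $a_j<2e$ by (B.2), and it implies $\hat X_2<e\le X_2/4$. By (B.3), this forces $\nu\ge X_2/C$. The second moment of $\nu$ bounds the conditional probability by $C\delta^4(e/Z)^2$.

2. *The head contributes at least $Z/3$, and $z_1=0$.* The head contains at most $R$ ones, so $eR\ge Z/3$. The conditional probability is at most $1\le(3eR/Z)^2$.

3. *The head contributes at least $Z/3$, and $z_1=1$.* Then $Y\ge a_1/2+\hat X_1$ and $B_1/2\ge Z/6>e$. The event $Y<e$ thus requires $a_1<2e$ and $\hat X_1=0$. As $B_1-X_1\le Ra_1$, its conditional probability is at most $(6eR/Z)^2$.

Averaging over $R$ and using (B.1) proves the first claim of (c). The second follows because replacing $\boldsymbol z$ by $\boldsymbol 1-\boldsymbol z$ replaces the law of $Y$ by that of $A-Y$. □
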